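\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\<{\langle}\def\>{\rangle}
\def\sH{\mathcal{H}}\def\sK{\mathcal{K}}\def\sV{\mathcal{V}}
\def\qR{\mathsf{R}}\def\qS{\mathsf{S}}
\def\one{\mathds{1}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}
\def\x{\mathsf{x}}\def\y{\mathsf{y}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\begin{document}

\title{Equally informative quantum statistical models:\\
generic rigidity and its failure for dichotomies}
\author{Claude}
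\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Buscemi's non-commutative Blackwell-Sherman-Stein theorem, two
quantum statistical models have the same value in every decision
problem exactly when statistical morphisms connect them in both
directions. We ask when these morphisms can be replaced by positive
trace-preserving maps. For almost every model of $n$ density matrices
on $\C^d$, provided that $n\ge3$ or $d\le3$, they can: every equally
informative finite-dimensional model is obtained by attaching a fixed
ancilla and transposing on one sector of it. The restriction on $n$ and
$d$ is sharp. For every $d\ge4$ there is a non-empty open set of pairs
of states, each of which has an equally informative partner with no
positive trace-preserving map between the two in either direction.
These pairs also disprove a conjecture of Galke, van Luijk and Wilming
on sandwiched R\'enyi divergences.
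\end{abstract}

\section{Introduction}

A statistical model can be judged by the payoffs it allows in decision
problems, or by the models into which it can be transformed. In
classical statistics the Blackwell-Sherman-Stein (BSS)
theorem~\cite{blackwell} shows that the two criteria agree. For
families of density matrices, Buscemi~\cite{buscemi} proved that one
model is always more informative than another if and only if a
\emph{statistical morphism} maps the first to the second. A statistical
morphism is a linear map which pulls measurements back to
measurements, as far as the states of the model can tell. It need not
be positive.

Shmaya~\cite{shmaya} and Buscemi asked whether a positive
trace-preserving map can always be found. Matsumoto~\cite{matsumoto}
showed that it cannot, by an example in which one model is strictly
more informative than the other. The known general criteria that do
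yield channels enlarge the decision problems, for instance by an
auxiliary system whose dimension grows with that of the
models~\cite{shmaya,buscemi,jencova}. For conversion in both
directions, the closest results are those of van Luijk and
Wilming~\cite{vlw}. They characterize interconvertibility under
positive maps by an isomorphism of minimal sufficient Jordan algebras.
They also show that a given positive trace-preserving map is reversible
on a dominated pair of states if it preserves all optimal testing
errors. These results do not say whether equality of payoffs alone
produces a positive map.

In this paper we determine the numbers of states $n$ and the dimensions
$d$ for which it does so almost everywhere. If $n\ge3$ or $d\le3$,
then, for almost every model $(\rho_\theta)$, the equally informative
finite-dimensional models are, up to an isometry, exactly those of the
form
\[
(\rho_\theta\otimes\tau_+)\oplus(\rho_\theta^T\otimes\tau_-)
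\]
(Theorem~\ref{thm:main}). The morphisms of Ref.~\cite{buscemi} thereby
become explicit positive maps, and no auxiliary system enters the
decision problems. If $n=2$ and $d\ge4$, the conclusion fails for every
pair of invertible states such that $i[\rho_0,\rho_1]$ is invertible
and has exactly one negative eigenvalue (Theorem~\ref{thm:twin}).
Hence the obstruction found by Matsumoto persists between equally
informative models, and it does so on an open set of first models.

Section~\ref{sec:defs} fixes the definitions.
Section~\ref{sec:low} studies compressions of a model and treats
dimensions two and three. Section~\ref{sec:main} proves the main
equivalence, and Section~\ref{sec:twin} constructs the exceptional
pairs. Section~\ref{sec:cons} applies the results to quantum information
structures and R\'enyi divergences, and Section~\ref{sec:concl} lists
what remains open. One lemma is proved in the Appendix.

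\section{Equally informative models}\label{sec:defs}

All Hilbert spaces are finite dimensional, inner products are linear in
the second argument, and $\Theta=\{0,\dots,n-1\}$ with $n\ge2$.

\begin{definition}[Models]
A \emph{model} $\qR=(\rho_\theta;\theta\in\Theta)$ is a family of
positive semidefinite operators on a Hilbert space, which we always
restrict to the support of $\sum_\theta\rho_\theta$. It is a
\emph{dichotomy} if $n=2$. For $a\in\R^n$ we put
$\rho(a)=\sum_\theta a_\theta\rho_\theta$. The \emph{statistics} of a
POVM $(M_j)$ is the array $(\Tr[\rho_\theta M_j])_{\theta,j}$.
\end{definition}

We do not require unit traces, so that compressions of models to
subspaces are again models. ``Almost every'' refers to Lebesgue measure
on $n$-tuples of positive definite matrices. The properties we study
are unchanged when the $\rho_\theta$ are rescaled, so the same
statements hold almost everywhere among $n$-tuples of density matrices.

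\begin{definition}[Information Ordering]
For models $\qR=(\rho_\theta)$ and $\qS=(\sigma_\theta)$, we write
$\qR\supset\qS$ if, for every finite list of payoff vectors
$a_j\in\R^n$,
\[
\max_{M}\sum_j\Tr[\rho(a_j)M_j]\ \ge\ \max_{N}\sum_j\Tr[\sigma(a_j)N_j],
\]
the maxima being over POVMs. The models are \emph{equally informative},
in formula $\qR\sim\qS$, if $\qR\supset\qS$ and $\qS\supset\qR$.
\end{definition}

By separation of compact convex sets, $\qR\sim\qS$ if and only if the
two models admit the same statistics
(see~\cite{shmaya} and Lemma~1 of~\cite{buscemi}). Buscemi's theorem
states that $\qR\supset\qS$ if and only if $\qR$ is
\emph{m-sufficient} for $\qS$, that is, a statistical morphism sends
each $\rho_\theta$ to $\sigma_\theta$.

\begin{definition}[Ancillas and Rigidity]
An \emph{ancilla} is a space $\sK=\sK_+\oplus\sK_-$, where one summand
may vanish, with an invertible density matrix $\tau=\tau_+\oplus\tau_-$.
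For a complex matrix or scalar $X$, let
\[
\iota(X)=(X\otimes\one_{\sK_+})\oplus(\overline X\otimes\one_{\sK_-}).
\]
Writing $\tau$ also for $\one\otimes\tau$, we put
$\qR^\tau=(\iota(\rho_\theta)\tau;\theta\in\Theta)$. The model $\qR$ is
\emph{rigid} if every $\qS\sim\qR$ is unitarily equivalent to
$\qR^\tau$ for some ancilla.
\end{definition}

A one-dimensional model $(r_\theta)$ with $r_\theta>0$ is rigid. Indeed,
if $\qS$ is equally informative, then $\Tr[\sigma_\theta N]/r_\theta$
is independent of $\theta$ for all $0\le N\le\one$, and equals $1$ for
$N=\one$.

We use three standard facts.
\begin{description}
\item[(F1)] Two tuples of Hermitian matrices are unitarily equivalent
if all words in them, the empty word included, have equal
traces~\cite{wiegmann}.
\item[(F2)] For Hermitian $F,G$, the eigenvalues and eigenvectors of
$F+sG$ can be chosen analytic in $s\in\R$. For $p\ge1$, the coefficient
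of $s^p$ in the sum of the eigenvalues enclosed by a contour avoiding
the spectrum of $F$ is
$\frac1{2\pi ip}\oint\Tr[((z-F)^{-1}G)^p]\,dz$~\cite[Ch.~II]{kato}.
\item[(F3)] If $\Psi$ is positive and unital, the Hermitian $X$ with
$\Psi(X^2)=\Psi(X)^2$ form a Jordan algebra, on which $\Psi$ is a
Jordan homomorphism~\cite[Sec.~2.1]{stormer}.
\end{description}

\section{Compressions, and rigidity in low dimension}\label{sec:low}

\begin{lemma}\label{lem:comp}
Let $\qR\sim\qS$ and let $\rho(a)$ be invertible. Then $\sigma(a)$ is
invertible, and the compressions of $\qR$ and $\qS$ to the positive
spectral subspaces of $\rho(a)$ and $\sigma(a)$ are equally
informative.
\end{lemma}

\begin{proof}
Let $P,Q$ project onto these subspaces, and $Q_0$ onto $\ker\sigma(a)$.
The only maximizer of $\Tr[\rho(a)M]$ over $0\le M\le\one$ is $P$,
while both $Q$ and $Q+Q_0$ are maximizers for $\sigma(a)$. They must
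therefore both have the statistics of $P$, whence $Q_0=0$. Now complete
a POVM $(M_1,\dots,M_k)$ on $\ran P$ by $\one-P$, and take a POVM
$(N_j)$ for $\qS$ with the same statistics. Then $N_1+\dots+N_k$ is a
maximizer, so it equals $Q$. The argument is symmetric in $\qR$ and
$\qS$.
\end{proof}

For a positive definite model $\qR$ on $\C^d$, $d\ge2$, we write
\[
A=\rho_0,\qquad B=\rho_1,\qquad A_t=A-tB.
\]

\begin{definition}[Regular Models]
Such a model is \emph{regular} if $\det A_t$ has $d$ distinct zeros
$t_1>\dots>t_d$ and, for every rational $t$, the spectrum of $A_t$ is
simple and the following hold in an eigenbasis of $A_t$:
\begin{enumerate}
\item[(a)] the compression of $\qR$ to any $d-1$ basis vectors is rigid;
\item[(b)] $B$ has no zero entry, and
$B_{jk}B_{kl}B_{lr}B_{rj}\notin\R$ for distinct $j,k,l,r$;
\item[(c)] if $n\ge3$, the compression $(\tilde\rho_\theta)$ to any two
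or more basis vectors has
$\Tr[\tilde\rho_0\tilde\rho_1\tilde\rho_2]\notin\R$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:ae}
For fixed $n$, if almost every model in dimension $d-1$ is rigid, then
almost every model in dimension $d$ is regular. To see this, fix $t$
and use as coordinates the eigenvalues of $A_t$, an eigenbasis, and the
entries of $\rho_1,\dots,\rho_{n-1}$ in that basis. By Weyl's
integration formula, a unitarily invariant set is null exactly when it
is null in the eigenvalues and the entries. Apply this in dimensions
$d-1$ and $d$, and take the union over rational $t$.
\end{remark}

Let $\qR$ be regular and $\qS\sim\qR$. The analytic eigenvalues
$\lambda_j(t)$ of $A_t$ decrease strictly from $+\infty$ to $-\infty$.
We label them so that $\lambda_j(t_j)=0$, and denote the
eigenprojections by $E_j(t)$. Lemma~\ref{lem:comp} gives $\sigma_1>0$.
Hence each analytic eigenvalue of $\sigma_0-t\sigma_1$ also vanishes
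exactly once, and by the same lemma it does so at some $t_j$. Let
$Q_j(t)$ be the sum of the eigenprojections of those that vanish at
$t_j$. Put
\[
I=\{1,\dots,d-1\},\quad I'=\{2,\dots,d\},\quad
E_I=\sum_{j\in I}E_j,\quad Q_I=\sum_{j\in I}Q_j .
\]

\begin{lemma}\label{lem:blocks}
There is an ancilla $\tau$ such that, for all $t$ outside a discrete
set, $Q_I\qS Q_I$ is unitarily equivalent to $(E_I\qR E_I)^\tau$, by a
unitary taking $Q_j(t)$ to $\iota(E_j(t))$ for $j\in I$. The analytic
eigenvalues belonging to $Q_j$ are the functions $\kappa\lambda_j$,
where $\kappa$ runs over the eigenvalues of $\tau$. The same holds for
$I'$, with an ancilla $\tau'$. Outside a discrete set, different
$Q_j(t)$ carry disjoint parts of the spectrum of $\sigma_0-t\sigma_1$.
\end{lemma}

\begin{proof}
For $t\in(t_d,t_{d-1})$, the projections $E_I$ and $Q_I$ are the
positive spectral projections. For rational $t$ in this interval,
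Lemma~\ref{lem:comp} and (a) give a unitary equivalence with some
ancilla $\tau(t)$. Let $f(t)=\Tr[Q_I(\sigma_0-t\sigma_1)^r]$ and
$g(t)=\Tr[E_IA_t^r]$. We have
$f'(t)=-r\Tr[Q_I(\sigma_0-t\sigma_1)^{r-1}\sigma_1]$, and similarly for
$g'$. Hence $(f,f')=\Tr[\tau(t)^r]\,(g,g')$ at rational points, so that
$f/g$ is constant on the interval. The spectrum of $\tau(t)$, with
multiplicities, is thus constant. Up to unitary equivalence this leaves
finitely many ancillas, and one of them, $\tau$, occurs infinitely
often.

Traces of words in the compressed models are analytic in $t$. By (F1),
the equivalence with the ancilla $\tau$ then holds for all real $t$.
The analytic eigenvalues on $\ran Q_I$ are consequently the functions
$\kappa\lambda_j$, and $\kappa\lambda_j$ belongs to $Q_j$ because it
vanishes at $t_j$. For $I'$, use the negative spectral projections on
$(t_2,t_1)$. The remaining claims follow because distinct analytic
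functions agree only on a discrete set.
\end{proof}

We call $t$ \emph{admissible} if it is rational, lies in $(t_d,t_1)$,
and avoids these discrete sets. Then $\lambda_1(t)>0>\lambda_d(t)$.
Subscripts $jk$ will denote entries in the eigenbasis of $A_t$, or
blocks with respect to the $Q_j(t)$. The only blocks of $\qS$ not
covered by Lemma~\ref{lem:blocks} are the corners $(1,d)$ and $(d,1)$.

\begin{proposition}\label{prop:pairs}
For $d=2,3$, almost every dichotomy on $\C^d$ is rigid.
\end{proposition}

\begin{proof}
By Remark~\ref{rem:ae}, used first for $d=2$ and then for $d=3$, it is
enough to treat a regular $\qR$. Let $\qS\sim\qR$ and fix an admissible
$t$. The diagonal blocks of $\sigma_0-t\sigma_1$ and $\sigma_1$ are
$\lambda_j\tau_j$ and $B_{jj}\tau_j$, with $\tau_j>0$. If $d=3$, choose
phases making $B_{12}$ and $B_{23}$ real. Lemma~\ref{lem:blocks} then
identifies the three spaces $\ran Q_j$ in such a way that
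$\tau_j=\tau$, $(\sigma_1)_{12}=B_{12}\tau$ and
$(\sigma_1)_{23}=B_{23}\tau$.

Let a dot denote $-d/dt$, so that $\dot\lambda_j=B_{jj}$. Near $t$ we
have the identity
$\lambda_jQ_j\sigma_1Q_j=\dot\lambda_jQ_j(\sigma_0-t\sigma_1)Q_j$.
Differentiating it and compressing to $\ran Q_j$ gives, for $j=1,d$,
\begin{equation}\label{eq:second}
Q_j(\dot Q_j\sigma_1+\sigma_1\dot Q_j)Q_j=\ddot\lambda_j\tau_j
=2\sum_{k\ne j}\frac{|B_{jk}|^2}{\lambda_j-\lambda_k}\,\tau_j .
\end{equation}
Put $X=(\dot Q_1)_{d1}=-(\dot Q_d)_{d1}$ and $W=(\sigma_1)_{d1}$.
Differentiating $[Q_1,\sigma_0-t\sigma_1]=0$ shows that
$W=\lambda_1X\tau_1-\lambda_d\tau_dX$. If $d=3$, the same computation
gives $(\dot Q_j)_{2j}=B_{2j}/(\lambda_j-\lambda_2)$, so the terms with
$k=2$ cancel from~\eqref{eq:second}. What remains is
\begin{equation}\label{eq:corner}
X^*W+W^*X=2\gamma\tau_1,\qquad XW^*+WX^*=2\gamma\tau_d,\qquad
\gamma=\frac{|B_{d1}|^2}{\lambda_1-\lambda_d}>0 .
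\end{equation}
In particular $X$ is bijective. Take unit singular vectors, $Xe=sf$ and
$X^*f=se$, and let $p=\<e,\tau_1e\>$, $q=\<f,\tau_df\>$. Then
\eqref{eq:corner} gives
$s^2(\lambda_1p-\lambda_dq)=\gamma p=\gamma q$, so that
$s^2=\gamma/(\lambda_1-\lambda_d)$. Thus $X=sU$ with $U$ unitary.
Substituting this into~\eqref{eq:corner} yields $U^*\tau_dU=\tau_1$ and
$W=|B_{d1}|U\tau_1$. This settles $d=2$.

For $d=3$, diagonalize $U$ and $\tau$ together. The pair
$(\sigma_0-t\sigma_1,\sigma_1)$ becomes a direct sum of pairs
$\kappa(A_t,\tilde B)$, where $\tilde B$ differs from $B$ only in the
phase of the corner. By Lemma~\ref{lem:blocks}, the eigenvalues of
$A_t+s\tilde B$ are $\lambda_j(t-s)$ for small $s$. Hence
$\det\tilde B=\det B$, which means $\re\tilde B_{31}=\re B_{31}$. So
$\tilde B$ is $B$ or $\overline B$.
\end{proof}

\begin{proposition}\label{prop:low}
For $d=2,3$ and $n\ge3$, almost every model on $\C^d$ is rigid.
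\end{proposition}

\begin{proof}
\emph{Step 1: removing the ancilla.} By Proposition~\ref{prop:pairs} we
may assume that $(\rho(a),\rho(b))$ is rigid for all linearly
independent $a,b$ with positive rational entries. We may also assume
that $\det A_t$ has distinct zeros. If $\qS\sim\qR$, each such pair
satisfies
\begin{equation}\label{eq:pairs}
(\sigma(a),\sigma(b))\cong(\iota(\rho(a))\tau,\iota(\rho(b))\tau)
\end{equation}
for some ancilla, where $\cong$ is unitary equivalence. Since
$\Tr\tau^r=\Tr\sigma(a)^r/\Tr\rho(a)^r$, and likewise for $b$, the
spectrum of $\tau$ does not depend on the pair. So one ancilla occurs
on a Zariski dense set of pairs. By (F1), \eqref{eq:pairs} holds with
this ancilla for all $a,b\in\R^n$.

Let $\mathcal U$ consist of those $a$ for which $\rho(a)$ has simple
spectrum and the products $\kappa\lambda$ of eigenvalues of $\tau$ and
$\rho(a)$ are distinct for distinct $(\kappa,\lambda)$. This set is
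open. It is non-empty because the $\lambda_j(t)$ vanish at different
points. For $a\in\mathcal U$, let $T_a$ be the function of $\sigma(a)$
defined by $\kappa\lambda\mapsto\kappa$. The equivalence
\eqref{eq:pairs} carries $T_a$ to $\one\otimes\tau$. Therefore $T=T_a$
is independent of $a\in\mathcal U$ and commutes with every $\sigma(b)$.
Putting $\tilde\sigma=T^{-1}\sigma$, we obtain
\begin{equation}\label{eq:pairs2}
(\tilde\sigma(a),\tilde\sigma(b))\cong(\iota(\rho(a)),\iota(\rho(b)))
\end{equation}
for $a\in\mathcal U$, and by (F1) for all $a,b$.

\emph{Step 2: a real plane.} We claim that, for almost every $\qR$,
there are $s\in\R$ and an eigenbasis of $A$ in which
$D=\rho_1+s\rho_2$ is real with non-zero off-diagonal entries, and such
that, if $d=3$,
\begin{equation}\label{eq:six}
\one,\ A,\ D,\ A^2,\ D^2,\ AD+DA\quad\text{are linearly independent.}
\end{equation}
For $d=2$ take $s=0$. For $d=3$, the function
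$\im(D_{12}D_{23}D_{31})$ is generically a cubic in $s$, so it has a
real zero. There a choice of phases makes $D$ real. Condition
\eqref{eq:six} is generic for diagonal $A$ and real $D$, as it holds
for $A=\operatorname{diag}(1,0,-1)$ and the adjacency matrix of the
path $1,2,3$. The pairs $(A,D)$ with $\im(D_{12}D_{23}D_{31})=0$ that
violate one of our requirements thus form a semialgebraic set of
codimension at least two. Almost every line
$s\mapsto(A,\rho_1+s\rho_2)$ misses it. This proves the claim. We also
assume that $A$ has simple spectrum.

\emph{Step 3: the imaginary parts.} By~\eqref{eq:pairs2} we may take
$\qS$ to act on $\C^d\otimes\sK$, with
$\tilde\sigma(a)=\rho(a)\otimes\one$ whenever $\rho(a)$ is one of the
combinations $xA+yD$. Since $(A,D)$ is irreducible,
$T=\one\otimes\tau$. In a real eigenbasis of such a combination with
simple spectrum, \eqref{eq:pairs2} gives, for all $c\in\R^n$,
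\begin{equation}\label{eq:conf}
\tilde\sigma(c)_{jj}=\rho(c)_{jj}\one,\qquad
\tilde\sigma(c)_{jk}^*\tilde\sigma(c)_{jk}=|\rho(c)_{jk}|^2\one .
\end{equation}
Use the eigenbasis of $A$ and polarize the second identity against $D$.
We find that all blocks of $\tilde\sigma(c)-\re\rho(c)\otimes\one$ are
skew-Hermitian, where $\re$ is taken entrywise. The block of this
operator between real vectors $u,v$ is therefore a skew-Hermitian
operator $\Omega_c(u\wedge v)$, linear in $c$ and in $u\wedge v$. Put
$\nu_c(u\wedge v)=\im\<u,\rho(c)v\>$. Then~\eqref{eq:conf} says that
\begin{equation}\label{eq:cliff}
\Omega_c(w)^2=-\nu_c(w)^2\one
\end{equation}
whenever $w$ is the wedge of two vectors in one of the above
eigenbases.

For $d=2$ this proves~\eqref{eq:cliff} for all $w$. For $d=3$, identify
$w$ with the third eigenvector. Both sides of~\eqref{eq:cliff} are
linear in $ww^T$, and by~\eqref{eq:six} these projections span the real
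symmetric matrices. So again~\eqref{eq:cliff} holds for all $w$.

It follows that $\Omega_c$ vanishes on $\ker\nu_c$. Thus $\Omega_c=0$
if $\nu_c=0$, and otherwise $\Omega_c=\nu_cJ_c$ with $J_c^2=-\one$.
The operator $J=J_c$ does not depend on $c$. For independent
$\nu_c,\nu_{c'}$ this follows from
$\nu_{c+c'}J_{c+c'}=\nu_cJ_c+\nu_{c'}J_{c'}$, and for
$\nu_c=r\nu_{c'}$ it follows from $\Omega_{c-rc'}=0$. (If all $\nu_c$
vanish, take $J=i\one$.) Since $T$ commutes with $\tilde\sigma$, $J$
commutes with $\tau$, and
\[
\sigma(c)=\re\rho(c)\otimes\tau+\im\rho(c)\otimes J\tau .
\]
This is $\qR^\tau$ for the splitting $\sK_\pm=\ker(J\mp i)$.
\end{proof}

\section{The main equivalence}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge3$ or $d\le3$. For almost every model $\qR$ of $n$ states on
$\C^d$, and for every finite-dimensional model $\qS$ with the same
parameter set, the following are equivalent:
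\begin{enumerate}
\item $\qR\supset\qS$ and $\qS\supset\qR$;
\item each of $\qR$ and $\qS$ is m-sufficient for the other;
\item each is the image of the other under a positive trace-preserving
map;
\item $\qS$ is unitarily equivalent to
$\big((\rho_\theta\otimes\tau_+)\oplus(\rho_\theta^T\otimes\tau_-)\big)$
for some ancilla.
\end{enumerate}
\end{theorem}

\begin{remark}
The equivalence of 1 and 2 is Buscemi's theorem. The new implication is
``$1\Rightarrow4$''. The exceptional null set concerns $\qR$ only: $\qS$
may be arbitrarily degenerate and of any finite dimension.
\end{remark}

\begin{proof}
For ``$4\Rightarrow3$'', use
$X\mapsto(X\otimes\tau_+)\oplus(X^T\otimes\tau_-)$. To go back, take the
partial traces over $\sK_\pm$ of the two diagonal blocks, transpose the
second, and add. The implication ``$3\Rightarrow1$'' holds because dual
maps send POVMs to POVMs.

It remains to prove that almost every $\qR$ is rigid. For $d\le3$ this
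was done above. Let $d\ge4$ and $n\ge3$. By induction on $d$ and
Remark~\ref{rem:ae}, we may take $\qR$ regular. Let $\qS\sim\qR$, and
fix an admissible $t$.

\emph{Step 1: gluing.} Lemma~\ref{lem:blocks} describes the compression
of $\qS$ to the indices $I\cap I'$ in two ways. By (b) and (c), the
corresponding compression of $\qR$ is irreducible and inequivalent to
its complex conjugate. Different positive multiples of these two models
are inequivalent, since their traces differ. By Schur's lemma, the two
descriptions are related by a unitary $\one\otimes u$, where $u$
respects the splittings and intertwines $\tau$ and $\tau'$. Using $u$
to identify the two ancillas, we obtain a unitary $U_t$ with
\[
U_t\sigma_\theta U_t^*=\sigma^\circ_\theta+\Delta_\theta(t),\qquad
\sigma^\circ_\theta=\iota(\rho_\theta)\tau,
\]
where $\Delta_\theta(t)$ vanishes outside the blocks $(1,d)$ and
$(d,1)$ of the decomposition $\iota(E_j(t))$. Since
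$\sigma_0-t\sigma_1$ is block diagonal, $\Delta_0(t)=t\Delta_1(t)$.

\emph{Step 2: the first two states.} Let $\Delta=\Delta_1(t)_{1d}$. For
both $\sigma$ and $\sigma^\circ$, the eigenvalues of
$\sigma_0-(t-s)\sigma_1$ in the $k$-th group sum to $\lambda_k(t-s)$.
We compare Taylor coefficients by (F2). For $1<k<d$, the only terms of
order $s^3$ that involve $\Delta$ come from the cycle $k,1,d$ and its
reverse. Since $\tau$ commutes with all other blocks, they add up to
\[
\frac{2\re\Tr[\Delta\,\iota(B_{dk}B_{k1})]}
{(\lambda_k-\lambda_1)(\lambda_k-\lambda_d)},
\]
which must be zero. By (b), the numbers $B_{dk}B_{k1}$ for $k=2,3$ are
linearly independent over $\R$. Hence $\re\Tr[\Delta\,\iota(z)]=0$ for
all $z\in\C$.

The coefficient of $s^2$ for $k=1$ gives
$q(\iota(B_{1d})\tau+\Delta)=q(\iota(B_{1d})\tau)$. Here
$q(X)=\Tr[X^*\Gamma^{-1}(X)]$, with
$\Gamma(X)=\lambda_1\tau X-\lambda_dX\tau$. The form $q$ is positive
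definite, because $\lambda_1>0>\lambda_d$. The cross term equals
$2\re\Tr[\Delta\,\iota(B_{d1})]/(\lambda_1-\lambda_d)=0$. Thus
$q(\Delta)=0$, and $\Delta_0(t)=\Delta_1(t)=0$.

\emph{Step 3: the other states.} Fix an admissible $t_0$ and identify
the spaces so that $U_{t_0}=\one$. By Step~2, each $U_t$ commutes with
$\sigma^\circ_0$ and $\sigma^\circ_1$. By (b), the pair $(A,B)$ is
irreducible and inequivalent to its conjugate. Schur's lemma shows that
$U_t$ commutes with $\tau$ and with every $\iota(X)$. Therefore
\[
(\sigma_\theta-\sigma^\circ_\theta)\,\iota(E_k(t))=0\qquad(1<k<d)
\]
for all admissible $t$, and by continuity for all $t$ near $t_0$.

It suffices to show that the eigenvectors $\psi_k(t)$, with $1<k<d$ and
$t$ near $t_0$, span $\C^d$. Their span contains $\psi_k(t_0)$ and
$\dot\psi_k(t_0)$. The components of the latter along $\psi_1$ and
$\psi_d$ are $B_{1k}/(\lambda_k-\lambda_1)$ and
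$B_{dk}/(\lambda_k-\lambda_d)$. For $k=2,3$ these two pairs are
linearly independent, because $B_{d2}B_{21}B_{13}B_{3d}\notin\R$. So
$\sigma_\theta=\sigma_\theta^\circ$.
\end{proof}

\section{Equally informative dichotomies without positive
maps}\label{sec:twin}

\begin{definition}[Lorentzian Pairs]
A pair $(A,B)$ of Hermitian operators on $\sH=\C^d$ is
\emph{Lorentzian} if $C=i[A,B]$ is invertible and has exactly one
negative eigenvalue.
\end{definition}

This is an open condition, and invertible density matrices satisfy it
in every dimension $d\ge2$. For example, take the Calogero--Moser
pair~\cite{kks}, with $A=\operatorname{diag}(\lambda_j)$ for distinct
$\lambda_j$ and $B_{jk}=i/(\lambda_j-\lambda_k)$ for $j\ne k$. Its $C$
has eigenvalues $1,\dots,1,1-d$. Then add multiples of $\one$ and
normalize.

\begin{theorem}\label{thm:twin}
Let $d\ge4$, and let $\qR$ be a Lorentzian pair of invertible density
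matrices on $\C^d$. Then there is a pair $\qS$ of invertible density
matrices on $\C^{d(d-2)}$ such that $\qR\sim\qS$, while no positive
trace-preserving map sends $\qR$ to $\qS$ or $\qS$ to $\qR$.
\end{theorem}

\begin{remark}
The complex used to define $\qS$ is modelled on the monad description
of instanton bundles~\cite{adhm,donaldson} and of their tensor
products~\cite{cgt}, and $\qS$ corresponds to the exterior square. The
special role of signature $(d-1,1)$ for exterior powers is familiar
from Satake's work~\cite{satake}. What we add is that the construction
preserves the value of every decision problem. The proof uses no result
from these references.
\end{remark}

Fix a Lorentzian pair with $d\ge4$, and put $m=d-2$ and $c(z)=xA+yB$
for $z=(x,y)\in\R^2$. A subspace on which the form
$\<\cdot,C\,\cdot\>$ vanishes has dimension at most one. For $z\ne0$,
each eigenspace of $c(z)$ is such a subspace, so $c(z)$ has simple
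spectrum.

For an operator $F$ on $\sH$, write $F_1=F\otimes\one$,
$F_2=\one\otimes F$ and $F_\pm=F_1\pm F_2$. Let $\Sym$ and $\Alt$ be
the projections onto the symmetric and antisymmetric tensors, $S^2\sH$
and $\Lambda^2\sH$. On the space
$\sV=(\sH\otimes\sH)\oplus\Lambda^2\sH\oplus\Lambda^2\sH$, with
elements $v=(\xi,\eta,\zeta)$, define
\begin{align*}
\{v,v'\}&=\<\xi,C_1\xi'\>-\tfrac i2\big(\<\eta,\zeta'\>-\<\zeta,\eta'\>\big),\\
\partial X&=(X,A_-X,B_-X)\qquad(X\in S^2\sH),\\
\bA v&=\big(A_2\xi+\tfrac12\eta,\ \tfrac12A_+\eta,\ \tfrac12A_+\zeta+i\Alt C_1\xi\big),\\
\bB v&=\big(B_2\xi+\tfrac12\zeta,\ \tfrac12B_+\eta-i\Alt C_1\xi,\ \tfrac12B_+\zeta\big).
\end{align*}
From $i[A_-,B_-]=C_+$ we get $\{\partial X,\partial X'\}=0$. From
$i[A_+,B_-]=i[A_-,B_+]=C_-$ we get
$\bA\partial=\frac12\partial A_+$ and $\bB\partial=\frac12\partial B_+$.
Both operators are self-adjoint for $\{\cdot,\cdot\}$, since
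\begin{equation}\label{eq:forms}
\begin{split}
\{v,\bA v'\}={}&\<\xi,C_1A_2\xi'\>+\tfrac12\big(\<\xi,C_1\eta'\>+\<\eta,C_1\xi'\>\big)\\
&-\tfrac i4\big(\<\eta,A_+\zeta'\>-\<\zeta,A_+\eta'\>\big),\\
\{v,\bB v'\}={}&\<\xi,C_1B_2\xi'\>+\tfrac12\big(\<\xi,C_1\zeta'\>+\<\zeta,C_1\xi'\>\big)\\
&-\tfrac i4\big(\<\eta,B_+\zeta'\>-\<\zeta,B_+\eta'\>\big).
\end{split}
\end{equation}
We call $v$ a \emph{cocycle} if $\{\partial X,v\}=0$ for all $X$, that
is, if
\begin{equation}\label{eq:cocycle}
\Sym C_1\xi=\tfrac i2(A_-\zeta-B_-\eta).
\end{equation}
Let $\sH'$ be the space of cocycles modulo $\ran\partial$. Let $A',B'$
be the operators induced on it by $\bA,\bB$, and put $c'(z)=xA'+yB'$.

\begin{lemma}\label{lem:twin}
With the form $\{\cdot,\cdot\}$, $\sH'$ is a Hilbert space of dimension
$dm$. The operator $c'(z)$ has the eigenvalues of $c(z)$, each repeated
$m$ times. The operator $C'=i[A',B']$ is singular.
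\end{lemma}

\begin{proof}
The form on $\sV$ is non-degenerate, with negative index
$d+\binom d2=\binom{d+1}2$. This is the dimension of the isotropic
subspace $\ran\partial$. So $\sH'$ is positive definite, of dimension
$d^2+d(d-1)-d(d+1)=dm$.

Let $c=c(z)$, $z\ne0$. Let $\chi$ and $\pi$ be the characteristic
polynomials of $c$ and of $\frac12c_+$ on $\Lambda^2\sH$. The operator
$x\bA+y\bB$ preserves the subspace defined by $x\eta+y\zeta=0$, and
also its intersection with the subspace $\xi=0$. On the successive
quotients it acts as $\frac12c_+$, $c_2$ and $\frac12c_+$, so its
characteristic polynomial is $\chi^d\pi^2$. On $\ran\partial$ it has
the polynomial $\chi\pi$, and by duality the same is true on $\sV$
modulo the cocycles. This leaves $\chi^m$ on $\sH'$.

Finally, $2\binom d2>\binom{d+1}2$ for $d\ge4$, so there is a non-zero
cocycle $v=(0,\eta,\zeta)$. It is not in $\ran\partial$. Using
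$\Alt C_1\eta=\frac12C_+\eta$, and the same for $\zeta$, one computes
$[\bA,\bB]v=(\frac14(B_-\eta-A_-\zeta),0,0)=0$.
\end{proof}

The next lemma transfers an optimal measurement from $\sH$ to $\sH'$.
It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lift}
Let $A,B>0$. Suppose that $Y$ is Hermitian, that
$z_1,\dots,z_N\in\R^2$ are distinct, and that
\[
Y-c(z_j)\ge0,\qquad\ker(Y-c(z_j))=\C\psi_j\ne0,\qquad
\sum_j\psi_j\psi_j^*=\one .
\]
Then there are a POVM $(M'_j)$ on $\sH'$ with elements of rank $m$, and
a Hermitian $Y'$ with $\Tr Y'=m\Tr Y$, such that
\[
(Y'-c'(z_j))M'_j=0,\qquad
\Tr[c'(z)M'_j]=m\<\psi_j,c(z)\psi_j\>\quad\text{for all }z .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Let $\qR=(A,B)$ and $\qS=(A'/m,B'/m)$. By Lemma~\ref{lem:twin}, $\qS$
consists of invertible density matrices. For a compact $K\subset\R^2$,
let $h_\qR(K)$ be the supremum of $\sum_j\Tr[c(z_j)M_j]$ over finite
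POVMs and points $z_j\in K$, and define $h_\qS(K)$ likewise. We need
$h_\qR(K)=h_\qS(K)$ for finite $K$. Replacing each point by a disc of
radius $\varepsilon$ changes both sides by at most $2\varepsilon$. So
we may assume that $K$ is a finite union of closed discs.

\emph{Step 1: $h_\qS(K)\ge h_\qR(K)$.} Let $Y$ minimize $\Tr Y$ subject
to $Y\ge c(z)$ for $z\in K$. The usual optimality
condition~\cite{holevo} says that $\one$ lies in the cone generated by
the $\psi\psi^*$ with $\psi\in\ker(Y-c(z))$, $z\in K$. Indeed, this
cone is closed. If it did not contain $\one$, there would be a
Hermitian $F$ with $\Tr F<0$ that is positive definite on all these
kernels, and $Y+sF$ would be feasible for small $s>0$. We thus have
distinct $z_j\in K$ and a POVM of non-zero $M_j$ with
$(Y-c(z_j))M_j=0$. In particular $h_\qR(K)=\Tr Y$.

Let $\psi\in\ker(Y-c(z_j))$. For $k\ne j$ we have
$M_kc(z_j-z_k)\psi=0$. The function $z\mapsto\<\psi,(Y-c(z))\psi\>$ is
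affine, non-constant if $\psi\ne0$, non-negative on $K$, and zero at
$z_j$. Hence $z_j$ is on the boundary of a disc in $K$, and
$\<\psi,c(w)\psi\>=0$ for the tangent vector $w$ of that disc at $z_j$.
Polarizing within the kernel gives $M_jc(w)\psi=0$. So, for every $k$,
the vectors $M_k^{1/2}A\psi$ and $M_k^{1/2}B\psi$ are linearly
dependent over $\R$. Therefore
\[
\<\psi,C\psi\>=i\sum_k\<\psi,(AM_kB-BM_kA)\psi\>=0 .
\]
Each kernel is thus one-dimensional, and $M_j=\psi_j\psi_j^*$. By
Lemma~\ref{lem:lift}, $\qS$ reproduces the statistics of $(M_j)$.

\emph{Step 2: $h_\qS(K)\le\Tr Y$ in a special case.} Suppose that, in
Lemma~\ref{lem:lift}, the polynomial $p(z)=\det(Y-c(z))$ is irreducible
over $\C$ and $N>d^2m$. The minors of order $dm-m+1$ of $Y'-c'(z)$
vanish at all the $z_j$. By B\'ezout's theorem they vanish on the whole
complex curve $p=0$. So $\det(Y'-c'(z))$ vanishes to order at least $m$
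along this curve. Having degree $dm$, it is a non-zero constant
multiple of $p^m$.

If $Y\ge c(z)$, then $Y-c(z)+sA$ is invertible for all $s>0$, and hence
so is $Y'-c'(z)+sA'$. The latter is positive for large $s$, so
$Y'\ge c'(z)$. This gives $h_\qS(K)\le\Tr Y'/m=\Tr Y$.

\emph{Step 3: reduction to the special case.} The Hermitian $Y$ for
which $p$ is reducible form a real algebraic set, and this set is
proper. Indeed, after a congruence, $A=\one$ and
$B=\operatorname{diag}(b_j)$. The $b_j$ are distinct because
$\dim\ker c(z)\le1$ for $z\ne0$. For the all-ones matrix $Y$ we get
\[
\pm p=\prod_j(x+b_jy)-\sum_j\prod_{k\ne j}(x+b_ky).
\]
This is a sum of coprime forms of consecutive degrees, so it is
irreducible.

Now take $Y$ from Step~1, and choose $Y_r\ge Y$ with irreducible
polynomials and $Y_r\to Y$. For every $y$ there is a unique $x$, depending
continuously on $y$ and $Y_r$, for which $Y_r-c(x,y)$ is singular and
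positive semidefinite. For large $r$ we can therefore find such points
$z_j^r\to z_j$, with one-dimensional kernels spanned by vectors
$\psi_j^r\to\psi_j$. Add $d^2m$ further such points close to $z_1^r$,
with kernel vectors scaled so that they tend to zero. The sum $G_r$ of
$\psi\psi^*$ over all these vectors tends to $\one$.

Apply $F\mapsto G_r^{1/2}FG_r^{1/2}$ to $A$, $B$ and $Y_r$, and apply
$G_r^{-1/2}$ to the vectors. For large $r$ this gives a Lorentzian pair
$\qR_r$ to which Step~2 applies. Its partner satisfies
$h_{\qS_r}(K)\le\Tr[G_rY_r]$. The space of cocycles and $\ran\partial$
have constant dimension and vary continuously with the pair. Hence
$\qS_r\to\qS$ in suitable orthonormal bases, and
$h_\qS(K)\le\Tr Y$. We have proved that $\qR\sim\qS$.

\emph{Step 4: absence of positive maps.} As in Ref.~\cite{vlw}, we use
Neyman--Pearson tests. Suppose that a positive trace-preserving map
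sends one model to the other, and let $\Psi$ be its dual. The operators
$A-tB$ and $A'-tB'$ have the same eigenvalues
$\lambda_1(t)>\dots>\lambda_d(t)$, with eigenprojections analytic on
$\R$. For each $1\le k\le d$ there is an open interval on which exactly
$k$ of these eigenvalues are positive and none is zero. There the
optimal test is unique in both models and has the same value. So $\Psi$
maps one positive spectral projection to the other. By analyticity,
$\Psi$ matches all the eigenprojections, for all $t$.

By (F3), $\Psi$ is then a Jordan homomorphism between the unital Jordan
algebras generated by the two pairs, and it matches the generators. It
also matches $C^2$ and $C'^2$, because
\[
C^2=AB^2A+BA^2B-A(BAB)-(BAB)A
\]
is a Jordan polynomial. The case $\Psi(C^2)=C'^2$ is impossible, since
$C^2\ge\delta\one$ for some $\delta>0$ while $C'$ is singular. In the
case $\Psi(C'^2)=C^2$, the projection $\Pi\ne0$ onto $\ker C'$ has
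$\Psi(\Pi)=0$. This contradicts $\Tr[A\Psi(\Pi)]=\Tr[A'\Pi]/m>0$.
\end{proof}

\section{Information structures and R\'enyi divergences}\label{sec:cons}

Buscemi's theorem is formulated for quantum information structures,
that is, for bipartite states. One writes
$\rho_{AB}\supset_A\sigma_{AB'}$ if, for all finite families of
Hermitian payoff operators $O_j$ on $\sH_A$, the maximum of
$\sum_j\Tr[(O_j\otimes M_j)\rho_{AB}]$ over POVMs is at least the
corresponding maximum for $\sigma_{AB'}$. We restrict $\sH_{B'}$ to the
support of $\sigma_{B'}$.

\begin{corollary}
Let $\dim\sH_A\ge2$. For almost every state $\rho_{AB}$, a state
$\sigma_{AB'}$ satisfies
$\rho_{AB}\supset_A\sigma_{AB'}\supset_A\rho_{AB}$ if and only if, up
to a unitary on $B'$,
\[
\sigma_{AB'}=(\rho_{AB}\otimes\tau_+)\oplus(\rho_{AB}^{T_B}\otimes\tau_-)
\]
for some ancilla. If moreover $\rho_{AB}^{T_B}\not\ge0$, this happens if
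and only if the two states are interconvertible by completely positive
trace-preserving maps on the second system.
\end{corollary}

\begin{proof}
Choose a basis $(F_\theta)$ of the Hermitian operators on $\sH_A$
consisting of positive definite operators. The map
$\rho_{AB}\mapsto(\Tr_A[(F_\theta\otimes\one)\rho_{AB}])_\theta$ is a
linear bijection onto $n$-tuples of Hermitian matrices, with $n\ge4$,
and it turns $\supset_A$ into $\supset$. Theorem~\ref{thm:main} gives
the first claim. If $\rho_{AB}^{T_B}\not\ge0$, positivity of
$\sigma_{AB'}$ forces $\sK_-=0$.
\end{proof}

The sandwiched R\'enyi divergence is
$\widetilde D_\alpha(B\|A)=\frac1{\alpha-1}\log\Tr[(A^\gamma BA^\gamma)^\alpha]$,
with $\gamma=\frac{1-\alpha}{2\alpha}$. Galke, van Luijk and Wilming
conjectured that these divergences determine a finite-dimensional
dichotomy up to interconversion by positive trace-preserving maps
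(Conjecture~D of~\cite{glw}).

\begin{corollary}
The two dichotomies of Theorem~\ref{thm:twin} have the same
$\widetilde D_\alpha$ for all $\alpha>0$, $\alpha\ne1$. The conjecture
is therefore false. It remains false if one also requires equality of
all measured $f$-divergences.
\end{corollary}

\begin{proof}
Let $f$ be a real polynomial. The pair $(A,B+f(A))$ has the same
commutator as $(A,B)$. Write $f(A)_-=FA_-$, where $F$ is a real
symmetric polynomial in $A_1,A_2$. The map
$(\xi,\eta,\zeta)\mapsto(\xi,\eta,\zeta+F\eta)$ preserves
$\{\cdot,\cdot\}$ and intertwines the maps $\partial$ of the two pairs.
It thus identifies their spaces $\sH'$.

Since $A$ has simple spectrum, $A_-$ maps $S^2\sH$ onto $\Lambda^2\sH$.
Every class therefore has a representative with $\eta=0$. Such
representatives are fixed by the identification, and $\bA$ maps them to
representatives of the same kind, acting as $A_2$ on $\xi$.
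Formula~\eqref{eq:forms} now gives $(B+f(A))'=B'+f(A')$. By
Lemma~\ref{lem:twin},
\[
\det(B'+f(A'))=\det(B+f(A))^m .
\]
Choosing $f(x)=-\lambda x^{-2\gamma}$ on the spectrum of $A$, for
arbitrary real $\lambda$, we see that $A'^\gamma B'A'^\gamma$ has the
eigenvalues of $A^\gamma BA^\gamma$, each repeated $m$ times. As
$(2\gamma+1)\alpha=1$, the normalization by $1/m$ cancels this
multiplicity. Measured $f$-divergences are suprema of classical
divergences over all statistics, so they agree because $\qR\sim\qS$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Taken together, Theorems~\ref{thm:main} and~\ref{thm:twin} show that
mutual m-sufficiency implies interconvertibility by positive maps for
almost every model of $n\ge2$ states on $\C^d$ if and only if $n\ge3$
or $d\le3$. In that range, the values of decision problems determine
almost every model up to an ancilla and transposition.

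Two questions remain open. We have not described the exceptional null
set in Theorem~\ref{thm:main}. Nor have we decided whether a generic
dichotomy is rigid when $i[\rho_0,\rho_1]$ has at least two eigenvalues
of each sign.

\appendix
\section{Proof of Lemma~\ref{lem:lift}}\label{app}

\emph{Step 1: dilation.} By Naimark's theorem there is a space
$\hat\sH=\sH\oplus\sH_0$ with an orthonormal basis $e_1,\dots,e_N$ such
that $\psi_j$ is the component of $e_j$ in $\sH$. Extend $A,B,C,Y$ by
zero on $\sH_0$. Define $\hat\sV$, $\{\cdot,\cdot\}$, $\partial$,
$\bA$, $\bB$ and cocycles over $\hat\sH$ by the same formulas as
before. All of these respect the grading by the number of tensor
factors in $\sH_0$, and the part of degree zero is $\sV$.

We claim that, for cocycles $v,v'\in\hat\sV$, the numbers
$\{v',\bA v\}$ and $\{v',\bB v\}$ depend only on the components in
$\sV$. In degree two, the forms~\eqref{eq:forms} vanish. In degree one,
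a cocycle is a sum, over an orthonormal basis of vectors $h\in\sH_0$,
of cocycles
\[
v=(w\otimes h+h\otimes\tilde w,\ u\otimes h-h\otimes u,\ \tilde u\otimes h-h\otimes\tilde u),
\qquad Cw=i(A\tilde u-Bu).
\]
Substitution gives $\bA v=\partial\Sym(u\otimes h)$ and
$\bB v=\partial\Sym(\tilde u\otimes h)$, up to vectors
$(h\otimes\,\cdot\,,0,0)$, which are orthogonal to everything. This
proves the claim.

\emph{Step 2: a positive operator.} Write $z_j=(x_j,y_j)$,
$P_j=e_je_j^*$, $\x=\sum_jx_jP_j$ and $\y=\sum_jy_jP_j$. Since
$(Y-c(z_j))e_j=0$ and $Y$ is Hermitian,
\begin{equation}\label{eq:kkt}
Y=A\x+B\y=\x A+\y B,\qquad (x_j-x_k)A_{jk}+(y_j-y_k)B_{jk}=0,
\end{equation}
where entries refer to the basis $(e_j)$. Thus $A_{jk}B_{kj}$ is always
real, and $\<\psi_j,C\psi_j\>=C_{jj}=0$. Define
\[
L=\x_-A_-+\y_-B_-=\sum_j\big[(Y-c(z_j))\otimes P_j+P_j\otimes(Y-c(z_j))\big]\ge0 .
\]
A symmetric tensor $\sum_jX_j\otimes e_j$ lies in $\ker L$ exactly when
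each $X_j$ lies in $\C e_j+\sH_0$. Hence
\begin{equation}\label{eq:kerL}
\ker L\cap S^2\hat\sH=\operatorname{span}(e_j\otimes e_j)+S^2\sH_0 .
\end{equation}
By~\eqref{eq:kkt}, $[A,\x]+[B,\y]=0$. Together with the general identity
$[F_-,G_+]=[F,G]_-=[F_+,G_-]$, this gives
\begin{equation}\label{eq:comm}
[L,\y_+]=\x_-A_+\y_--\y_-A_+\x_-,\qquad
[L,\x_+]=\y_-B_+\x_--\x_-B_+\y_- .
\end{equation}

\emph{Step 3: the lifted vectors.} Let $w\in\sH$ satisfy
$\<\psi_j,Cw\>=0$. Then $\Sym(Cw\otimes e_j)$ is orthogonal
to~\eqref{eq:kerL}, so it equals $\frac i2LZ$ for some
$Z\in S^2\hat\sH$. By~\eqref{eq:cocycle} and $L=L^*$,
\[
v_j(w)=(w\otimes e_j,\ -\y_-Z,\ \x_-Z)
\]
is a cocycle. Let $v=v_j(w)$ and $v'=v_k(w')$, with tensors $Z$ and
$Z'$. We claim that
\begin{equation}\label{eq:key}
\begin{split}
\{v,\bA v'\}&=\<w,Cw'\>A_{jk}-\tfrac i2(y_j-y_k)\<Z,LZ'\>,\\
\{v,\bB v'\}&=\<w,Cw'\>B_{jk}+\tfrac i2(x_j-x_k)\<Z,LZ'\>.
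\end{split}
\end{equation}
On $Cw\otimes e_j$ the operator $\y_-$ acts as $\y_+-2y_j$, which
commutes with $\Sym$. The second term of $\{v,\bA v'\}$
in~\eqref{eq:forms} is therefore
\[
\tfrac i4\<Z,L(\y_+-2y_j)Z'\>-\tfrac i4\<Z,(\y_+-2y_k)LZ'\> .
\]
By~\eqref{eq:comm}, the third term is $-\frac i4\<Z,[L,\y_+]Z'\>$.
Adding them gives the first line of~\eqref{eq:key}. For $\bB$, the two
terms are $-\frac i4\<Z,([L,\x_+]-2(x_j-x_k)L)Z'\>$ and
$\frac i4\<Z,[L,\x_+]Z'\>$, which gives the second line.

Since $\psi_j$ is a null vector of a Lorentzian form, that form is
positive definite on the $m$-dimensional space
$(C\psi_j)^\perp/\C\psi_j$. Choose representatives $w_{j1},\dots,w_{jm}$
of an orthonormal basis of this space. Let $u_{j\alpha}\in\sH'$ be the
class of the component of $v_j(w_{j\alpha})$ in $\sV$, and put
$M'_j=\sum_\alpha u_{j\alpha}u_{j\alpha}^*$.

\emph{Step 4: completeness.} Let $v=(\xi,\eta,\zeta)\in\sV$ be a
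cocycle. The symmetric tensor $\x_-\eta+\y_-\zeta$ is orthogonal to
every $e_j\otimes e_j$. It is also orthogonal to $S^2\sH_0$, because
each of its terms has a factor in $\sH$. By~\eqref{eq:kerL}, it equals
$LX$ for some $X\in S^2\hat\sH$. The cocycle $\tilde v=v-\partial X$
then satisfies $\x_-\tilde\eta+\y_-\tilde\zeta=0$. Since the $z_j$ are
distinct, it follows entry by entry that
\[
\tilde v=\Big(\sum_j\xi_j\otimes e_j,\ -\y_-\tilde Z,\ \x_-\tilde Z\Big)
\]
for some $\xi_j\in\hat\sH$ and some symmetric $\tilde Z$. Pairing
\eqref{eq:cocycle} with $e_j\otimes e_j$ gives $\<\psi_j,C\xi_j\>=0$.
Between two vectors of this shape only the first components contribute
to $\{\cdot,\cdot\}$, because $\x_-$ and $\y_-$ commute. Therefore
\[
\{v,v\}=\{\tilde v,\tilde v\}=\sum_j\<\xi_j,C\xi_j\>
=\sum_{j,\alpha}|\<w_{j\alpha},C\xi_j\>|^2
=\sum_{j,\alpha}|\{v_j(w_{j\alpha}),v\}|^2 .
\]
This says that $\sum_jM'_j=\one$.

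\emph{Step 5: conclusion.} By Step~1, formula~\eqref{eq:key} computes
the matrix elements of $A'$ and $B'$ between the vectors $u_{j\alpha}$.
For $j=k$ it gives
$\{u_{j\alpha},c'(z)u_{j\beta}\}=\delta_{\alpha\beta}\<\psi_j,c(z)\psi_j\>$.
This proves the formula for $\Tr[c'(z)M_j']$. Since $A>0$, it also
shows that $M'_j$ has rank $m$. For general $j,k$, equations
\eqref{eq:kkt} and~\eqref{eq:key} give $M'_jc'(z_j-z_k)M'_k=0$. Hence
\[
Y'=\sum_kc'(z_k)M'_k=\sum_{j,k}M'_jc'(z_j)M'_k=\sum_jM'_jc'(z_j)
\]
is Hermitian, and
$Y'M'_k=\sum_jM'_jc'(z_k)M'_k=c'(z_k)M'_k$. Finally,
$\Tr Y'=m\sum_j\<\psi_j,c(z_j)\psi_j\>=m\Tr Y$.\qed

\end{document}
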